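\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp limits for calibrating an omnibus test of fit by cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the uniformity test of Ebner, Liebenberg and Visagie, whose asymptotic critical values were approximated from four cumulants of its limit null law. We determine how far a nonnegatively weighted sum of independent $\chi_1^2$ variables can deviate from this law when the first $k$ cumulants agree. As $k\to\infty$, and up to polynomial factors in $k$, the largest deviation is $(e/(32xk))^k$ for the distribution function at a fixed point $x>0$. It is $((9-\sqrt{65})/4)^k$ in Kolmogorov distance, and $(e^2/(64\lambda_1k^2))^k$ for the largest eigenvalue $\lambda_1$. Every weighted sum with the correct cumulants is therefore this accurate, and no method that sees only the cumulants can guarantee more. The extremal examples are obtained by adding a Bessel function to the Fredholm determinant. The lower bounds persist among weighted versions of the same test. With other constants in the first and third rates, the three results also hold for the Cram\'er--von Mises and Anderson--Darling tests of a simple hypothesis.
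\end{abstract}

\section{Introduction}

In this paper, we ask how accurately a goodness-of-fit test can be calibrated from finitely many cumulants of its limit null law. Let $U_1,\ldots,U_n$ be independent and identically distributed on $(0,1)$. Starting from a characterisation of the uniform law by truncated means, Ebner, Liebenberg and Visagie \cite{ELV} reject uniformity for large values of
\begin{equation}\label{eq:Tn}
T_n=n\int_0^1\Big|\frac1n\sum_{j=1}^n(2U_j-1)\mathbf 1\{U_j\ge t\}-t(1-t)\Big|^2\dd t .
\end{equation}
They show that, under uniformity, $T_n$ converges in distribution to $T_\infty=\int_0^1Z(t)^2\dd t$, where $Z$ is a centred Gaussian process with covariance kernel
\[
K_Z(s,t)=\frac{1-(2\max(s,t)-1)^3}{6}-st(1-s)(1-t).
\]
They calculate four cumulants of $T_\infty$ and take critical values from a Pearson curve. The eigenvalues of $K_Z$ are left open, including the largest one, which is needed for Bahadur efficiencies. Further cumulants can be calculated in the same way as the first four. We determine what could be gained by doing so, and by replacing the Pearson curve with the best possible method.

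Let $\Lambda$ be the set of nonzero, nonincreasing, summable sequences of nonnegative numbers. For $\mu\in\Lambda$, put $Q_\mu=\sum_j\mu_jY_j^2$ with independent standard normal $Y_j$, and let $F_\mu$ be its distribution function. The $r$th cumulant of $Q_\mu$ is $2^{r-1}(r-1)!\,p_r(\mu)$, where $p_r(\mu)=\sum_j\mu_j^r$. The law of $T_\infty$ is that of $Q_\lambda$, where $\lambda$ lists the eigenvalues of $K_Z$. A method that sees only $k$ cumulants cannot distinguish $\lambda$ from the other members of
\[
\M_k=\{\mu\in\Lambda:\ p_r(\mu)=p_r(\lambda),\ r=1,\ldots,k\},
\]
which we call competitors. The best accuracy that it can guarantee for a $p$-value at $x$ lies between $\delta_k(x)/2$ and $\delta_k(x)$, where
\[
\delta_k(x)=\sup_{\mu\in\M_k}|F_\mu(x)-F_\lambda(x)|.
\]

Fitting curves to cumulants is a long-standing practice for $L^2$-type statistics; see \cite{Stephens,Henze}. Schemes that use arbitrarily many moments are given in \cite{LPB}, a recent survey is \cite{AGMA}, and explicit error bounds for the two-moment fit are in \cite{BRSS}. The work closest to ours is that of Clark \cite{Clark}, who matches any even number of cumulants of a Bessel exit time by a sum of gamma variables and bounds the error through Gaussian quadrature. These papers analyse particular approximations. For sums of indicators with means at most $1/2$, agreement of $k$ moments forces an exponentially small distance, see \cite{DP}, and an exponential lower bound for sums of indicators is given in \cite{DKS}. Those are worst-case results over a whole family. Numerical methods for the eigenvalues of covariance operators are studied in \cite{EJM}. We know of no earlier matching bounds for the information that $k$ cumulants carry about the limit law of a given test.

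Our main result is the following, in which $k^{O(1)}$ denotes a factor between $k^{-C}$ and $k^C$.

\begin{theorem}\label{thm:main}
Let $\lambda\in\Lambda$ satisfy
\begin{equation}\label{eq:A}
\lambda_j^{-1/2}=\pi j/a+c_0+o(1),\quad j\to\infty,
\end{equation}
for some $a>0$ and $c_0\in\R$. Then the following holds as $k\to\infty$.
\begin{enumerate}
\item[a)] Uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
\delta_k(x)=k^{O(1)}\Big(\frac{ea^2}{8xk}\Big)^k .
\]
\item[b)] With $\rho=(9-\sqrt{65})/4=0.2344\ldots$, we have $\sup_{x>0}\delta_k(x)=k^{O(1)}\rho^k$.
\item[c)] If $\lambda_1>\lambda_2$, then
\[
\sup_{\mu\in\M_k}|\mu_1-\lambda_1|=k^{O(1)}\Big(\frac{e^2a^2}{16\lambda_1k^2}\Big)^k .
\]
\end{enumerate}
The eigenvalues of $K_Z$ satisfy \eqref{eq:A} with $a=1/2$, as well as $\lambda_1>\lambda_2$.
\end{theorem}

Condition \eqref{eq:A} is imposed on $\lambda$ only, and the competitors are unrestricted. It also holds for the Cram\'er--von Mises law, where $\lambda_j=(\pi j)^{-2}$ and $a=1$, and for the Anderson--Darling law, where $\lambda_j=1/(j(j+1))$ and $a=\pi$. For critical values, the theorem takes the following form.

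\begin{corollary}\label{cor:main}
Let $\lambda$ list the eigenvalues of $K_Z$, fix $\alpha\in(0,1)$, and let $\PP(T_\infty>q_\alpha)=\alpha$. Then, as $k\to\infty$,
\[
\inf_{x\in\R}\ \sup_{\mu\in\M_k}|\PP(Q_\mu>x)-\alpha|=k^{O(1)}\Big(\frac{e}{32q_\alpha k}\Big)^k .
\]
The $(1-\alpha)$-quantile of any competitor attains this rate.
\end{corollary}

The upper bounds combine classical moment theory with a Green function estimate for nodes whose density is limited by that of the spectrum. The latter idea comes from the theory of discrete orthogonal polynomials and Krylov methods; see \cite{Rakhmanov,Kuijlaars,BK}. The comparison of a canonical product with the sine function is also classical; see \cite{Levin}.

Section \ref{sec:eig} verifies \eqref{eq:A} for $K_Z$ and estimates the Fredholm determinant. Section \ref{sec:upper} bounds the determinant of an arbitrary competitor. Section \ref{sec:lower} constructs the extremal competitors and completes the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}. Section \ref{sec:appl} transfers the lower bounds to weighted versions of $T_n$ and gives examples. Open questions are collected in Section \ref{sec:concl}.

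Throughout, $c$ and $C$ denote positive constants whose values may change. They never depend on $k$ or on $\mu\in\M_k$, and $k$ is assumed to be large.

\section{Locating the eigenvalues}\label{sec:eig}

The kernel $K_Z$ is the covariance kernel of $(2U-1)\mathbf 1\{U\ge t\}$ for uniform $U$. For $f\in L^2(0,1)$, put $y(u)=\int_0^uf(t)\dd t$ and $m=\int_0^1(2u-1)y(u)\dd u$. Then
\[
\int_0^1K_Z(t,u)f(u)\dd u=\int_t^1(2u-1)\big((2u-1)y(u)-m\big)\dd u .
\]
We differentiate and substitute $r=L(2t-1)$ and $b=Lm$, where $L>0$. It follows that the eigenfunctions for the eigenvalue $1/(4L^4)$ correspond to the nonzero solutions $(y,b)$ of
\begin{equation}\label{eq:bvp}
y''+r^2y=br,\qquad \int_{-L}^L(ry-b)\dd r=0,\qquad y(-L)=y'(L)=0 .
\end{equation}
With the Bessel functions $J_\nu$ and the Struve function $\mathbf H_\nu$, define
\[
\psi_0(r)=\sqrt r\,J_{-1/4}(r^2/2),\qquad \psi_1(r)=\sqrt r\,J_{1/4}(r^2/2),\qquad \psi_2(r)=\sqrt r\,\mathbf H_{1/4}(r^2/2).
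\]
These extend to entire functions, with $\psi_0$ even and $\psi_1,\psi_2$ odd. The first two solve the differential equation with $b=0$. The third solves it with $b=b_0=2\sqrt2/(\sqrt\pi\,\Gamma(3/4))$. With $\theta=r^2/2-3\pi/8$, the expansions in \cite[\S10.17 and \S11.6]{DLMF}, which may be differentiated, give
\[
\big(\psi_0,\ \psi_1,\ \psi_2-b_0/r\big)=\frac{2}{\sqrt{\pi r}}\big(\cos(\theta+\pi/4),\ \cos\theta,\ \sin\theta\big)+O(r^{-5/2}),\quad r\to\infty .
\]
Hence both integrals in
\[
\gamma(L)=\int_0^L(r\psi_2-b_0)\dd r\Big/\int_0^Lr\psi_1\dd r
\]
converge as $L\to\infty$. The denominator tends to $\sqrt{2/\pi}\,\Gamma(3/4)\neq0$ by \cite[(10.22.43)]{DLMF}. Thus $\gamma(L)$ has a finite limit, and $\gamma'(L)=O(\sqrt L)$.

For large $L$, the first two conditions in \eqref{eq:bvp} say that $y$ is a linear combination of $\psi_0$ and $\psi=\psi_2-\gamma(L)\psi_1$. The boundary conditions then have a nonzero solution if and only if
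\[
\Psi(L):=\psi_0(L)\psi'(L)+\psi_0'(L)\psi(L)=0 .
\]
This solution is unique up to a factor, because $\psi_0$ and $\psi_0'$ have no common zero. The leading term of $\psi$ is proportional to $\sin\theta-\gamma(\infty)\cos\theta$, which has nonzero amplitude. So there are constants $A\ne0$ and $\phi$ such that, with all functions evaluated at $L$,
\begin{align*}
\Psi&=A\sin(L^2-\phi)+o(1),\\
\Psi'&=2\psi_0'\psi'-2L^2\psi_0\psi+b_0L\psi_0-\gamma'\cdot(\psi_0\psi_1)'=2L\big(A\cos(L^2-\phi)+o(1)\big).
\end{align*}
The first line shows that the large zeros of $\Psi$ satisfy $L^2=\pi j+\phi+o(1)$, with at least one zero for each large integer $j$. The second shows that there is only one. Finally, the values $p_1(\lambda)=2/15$ and $p_2(\lambda)=109/8100$ from \cite{ELV} give $\lambda_1\ge p_2/p_1>p_1/2$. We have proved the last assertion of Theorem \ref{thm:main}.

\begin{theorem}
The eigenvalues of $K_Z$ satisfy $\lambda_1>\lambda_2$ and $\lambda_j^{-1/2}=2\pi j+c_0+o(1)$ for some $c_0\in\R$.
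\end{theorem}

From now on, $\lambda$ is any sequence satisfying \eqref{eq:A}. Replacing $\lambda,\mu,x$ by $\lambda/a^2,\mu/a^2,x/a^2$, we assume in the proof of Theorem \ref{thm:main} that $a=1$. We write
\[
s_j=\lambda_j^{-1/2}=\pi j+c_0+o(1),\qquad D_\mu(s)=\prod_j(1-\mu_js^2).
\]
On $\Im s>0$, we use the branch of $\log D_\mu$ that is real on the imaginary axis. Then $\E\exp(s^2Q_\mu/2)=D_\mu(s)^{-1/2}$ whenever $\Re s^2\le0$. Fix $d\in(0,1/2]$ such that the closed discs of radius $d$ around the distinct points $\pm s_j$ are disjoint.

Let $\tau_j=\pi j$ or $\tau_j=\pi(j-1/2)$. Then
\[
\Big|\frac{1-s^2/\tau_j^2}{1-s^2/s_j^2}\Big|\le1+\frac{C|s|^2}{j\,|s_j^2-s^2|}.
\]
If $s$ has distance at least $d$ from all $\pm s_j$, the last fractions sum to at most $C\log(2+|s|)$. This is seen by splitting the sum at $s_j=|s|/2$ and $s_j=2|s|$. Hence $|\sin s|+|\cos s|\le(2+|s|)^C|D_\lambda(s)|$, and the left side is at least $e^{|\Im s|}$. For $\Im s\ge1$ we may exchange the roles of $s_j$ and $\tau_j$, which gives $|D_\lambda(s)|\le(2+|s|)^C|\cos s|$.

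Next, let $s=u+i$ with $u\ge0$. Compare $D_\lambda'/D_\lambda=\sum_j\{(s-s_j)^{-1}+(s+s_j)^{-1}\}$ with the partial fraction series of $\cot(s-c_0)$. The difference is at most
\[
C\sum_j\frac{|s_j-\pi j-c_0|}{1+(u-\pi j)^2}+\frac{C}{1+u},
\]
which tends to zero as $u\to\infty$. We summarise these estimates.

\begin{lemma}\label{lem:det}
We have $|D_\lambda(s)|\ge(2+|s|)^{-C}e^{|\Im s|}$ at distance at least $d$ from all $\pm s_j$, and $|D_\lambda(s)|\le(2+|s|)^{C}e^{\Im s}$ for $\Im s\ge1$. Moreover, $(D_\lambda'/D_\lambda)(u+i)=\cot(u+i-c_0)+o(1)$ as $u\to\infty$.
\end{lemma}

\section{Bounding arbitrary competitors}\label{sec:upper}

Put $N=2k+2$, and let $\Omega$ be the complex plane slit along $(-\infty,-N]$ and $[N,\infty)$. On $\Omega$ define
\[
W(s)=\sqrt{N^2-s^2},\qquad \omega(s)=\frac{s}{N+W(s)},\qquad M_N(s)=|\omega(s)|^Ne^{\Re W(s)},
\]
where $\Re W>0$. The function $\omega$ maps $\Omega$ conformally onto the unit disc, with inverse $s=2N\omega/(1+\omega^2)$. The function $M_N$ is Kapteyn's majorant of $|J_N|$; see \cite[\S10.14]{DLMF}. Expanding the square root gives
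\begin{equation}\label{eq:small}
M_N(s)=\Big(\frac{e|s|}{2N}\Big)^Ne^{O(|s|^2/N)},\quad |s|\le N/2 .
\end{equation}
Our aim is to bound $H=\log D_\lambda-\log D_\mu$ in terms of $M_N$. Fix $\mu\in\M_k\setminus\{\lambda\}$ and $s$ with $\Im s>0$.

\paragraph{Reduction to $k+1$ nodes.}
For $y>0$, let $\xi(y)=\#\{j:\lambda_j>y\}-\#\{j:\mu_j>y\}$. This function is integer valued, has bounded support, and satisfies $\|\xi\|_1\le2p_1(\lambda)$. Furthermore,
\begin{equation}\label{eq:xi}
H(s)=\int_0^\infty\frac{\xi(y)}{y-s^{-2}}\dd y,\qquad \int_0^\infty y^r\xi(y)\dd y=0,\quad 0\le r<k .
\end{equation}
Richter's theorem \cite{Richter} states that the integrals of finitely many integrable functions with respect to a finite positive measure are reproduced by a finitely supported positive measure on the same space. We apply it to $|\xi(y)|\dd y$ on $\{\xi\ne0\}$ and then restore the signs. This gives a finitely supported signed measure $\nu$ of total variation $\|\xi\|_1$, whose atoms have the sign of $\xi$, and which can replace $\xi(y)\dd y$ in \eqref{eq:xi}.

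The measure $\nu$ has at least $k$ sign changes. Otherwise some polynomial of degree less than $k$ would have the sign of $\nu$ at every atom, contradicting \eqref{eq:xi}. Choose atoms $y_0>\cdots>y_k$ with alternating signs, and put
\[
B(y)=\prod_{j=0}^k(y-y_j),\qquad \Sigma=\sum_{j=0}^k\frac1{|B'(y_j)|}.
\]
The measure with masses $1/B'(y_j)$ at the points $y_j$ is a divided difference. It has alternating signs and total variation $\Sigma$. It annihilates polynomials of degree less than $k$, and it integrates $(y-s^{-2})^{-1}$ to $-1/B(s^{-2})$.

Give this measure the signs of $\nu$, and subtract from $\nu$ the largest multiple of it that reverses no sign. At least one atom disappears. By iteration, $\nu$ is a finite sum of multiples of divided differences, and their total variations add up to $\|\xi\|_1$. For one of the node systems used, we therefore have
\begin{equation}\label{eq:nodes}
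|H(s)|\le 2p_1(\lambda)\,\frac{|f(s)|}{\Sigma},\qquad f(s)=\frac1{B(s^{-2})}=\frac{s^N}{\prod_{j}(1-y_js^2)} .
\end{equation}

The poles $\pm t_j=\pm y_j^{-1/2}$ of $f$ cannot cluster. Indeed, as $y$ decreases from $y_j$ to $y_{j+2}$, the function $\xi$ rises at some stage from at most $-1$ to at least $1$. It can rise only at entries of $\lambda$. So $[t_j,t_{j+2})$ contains at least two of the points $s_l$, counted with multiplicity. Since $s_l=\pi l+O(1)$,
\begin{equation}\label{eq:count}
\text{every interval $I\subset\R$ contains at most $|I|/\pi+C$ poles of $f$.}
\end{equation}

\paragraph{A Green function estimate.}
For $-N<t<N$, the Green function of $\Omega$ is
\[
g(s,t)=\log\Big|\frac{1-\omega(s)\omega(t)}{\omega(s)-\omega(t)}\Big| .
\]
The function $f$ is rational in $\omega$, and its only zero in the open disc is the origin. The Poisson--Jensen formula gives
\begin{equation}\label{eq:PJ}
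\log|f(s)|=N\log|\omega(s)|+\sum_{t=\pm t_j,\ |t|<N}g(s,t)+\int_0^{2\pi}\log|f(N/\cos\theta)|\,\mathcal P(\theta)\dd\theta,
\end{equation}
where the Poisson kernel $\mathcal P$ at $\omega(s)$ is a probability density bounded by $1/(1-|\omega(s)|)$. Put $X=N+|s|+1/\Im s$. Taking imaginary parts in $2N/s=\omega+1/\omega$ yields
\[
(1-|\omega|^2)\Im\omega=\frac{2N\Im s}{|N+W|^2}\ge X^{-3}.
\]
Consequently $\mathcal P\le2X^3$ and $g(s,t)\le\log(2X^3)$.

By partial fractions, $|f(N/\cos\theta)|\le N^2\Sigma\max_j|\cos^2\theta-N^2y_j|^{-1}$. The integrals $\int_0^{2\pi}|\cos^2\theta-v|^{-1/4}\dd\theta$ are bounded uniformly in $v\in\R$. By Jensen's inequality, the last term of \eqref{eq:PJ} is thus at most
\[
\log(N^2\Sigma)+4\log\int_0^{2\pi}\sum_j|\cos^2\theta-N^2y_j|^{-1/4}\,\mathcal P(\theta)\dd\theta\le\log\Sigma+C\log X .
\]

Each set $\{t\in(-N,N):g(s,t)>v\}$ is an interval, because its image under $\omega$ is the intersection of a disc with $(-1,1)$. We apply \eqref{eq:count} to these intervals and integrate over $0<v<\log(2X^3)$. The sum in \eqref{eq:PJ} is then at most
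\[
\frac1\pi\int_{-N}^Ng(s,t)\dd t+C\log X=\Re W(s)-|\Im s|+C\log X .
\]
The equality holds because the Green potential on the left and the function $\Re W-|\Im s|$ are both bounded, vanish on the slits, and have distributional Laplacian $-2\dd t$ carried by $(-N,N)$. Inserting these estimates into \eqref{eq:PJ} and \eqref{eq:nodes} proves the following theorem.

\begin{theorem}\label{thm:H}
For all $\mu\in\M_k$ and all $s$ with $\Im s>0$,
\[
|\log D_\lambda(s)-\log D_\mu(s)|\le\big(N+|s|+1/\Im s\big)^C\,M_N(s)\,e^{-\Im s}.
\]
\end{theorem}

\paragraph{Inverting the transform.}
Let $x$ range over a compact subset of $(0,\infty)$, on which the constants may now depend, and put $R=N^{3/4}$. Let $\mathcal C$ be the path that runs horizontally from $i$ to $R+i$, then vertically to $R+iR/2$, and then radially to infinity. We claim that
\begin{equation}\label{eq:inv}
F_\mu(x)=-\frac2\pi\Im\int_{\mathcal C}e^{-xs^2/2}D_\mu(s)^{-1/2}\frac{{\rm d}s}{s}.
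\end{equation}
This is the Laplace inversion formula on the line $\Re z=1$, where $z=-s^2$, after a deformation of the path. To justify the deformation, fix $\mu$ and a sector $|\arg z|\le\vartheta<\pi$. In this sector $|1+\mu_jz|\ge\max(\sin\vartheta,1-\mu_j|\Re z|)$. Hence $|D_\mu|^{-1/2}$ is of order at most $|z|^{-1/2}\exp\{O(\sum_j\min(1,\mu_j|\Re z|))\}$. The sum is $o(|\Re z|)$ as $|\Re z|\to\infty$, so the contribution of the connecting arcs tends to zero.

On the last two pieces of $\mathcal C$, we have $|s|\ge R$, $\Re s^2\ge3|s|^2/5$ and $|1-ys^2|\ge1/R$ for all $y\ge0$. Considering the cases $y|s|^2\le1/2$ and $y|s|^2>1/2$ separately, and then using concavity, we get
\[
-\log|1-ys^2|\le C\log R\cdot\log(1+y|s|^2)\le C\,\frac{|s|^2\log R}{R^2}\log(1+yR^2).
\]
Theorem \ref{thm:H}, \eqref{eq:small} and Lemma \ref{lem:det} give $\log D_\mu(iR)\le CR$. Summing over $y=\mu_j$, we obtain $-\log|D_\mu(s)|\le C|s|^2(\log R)/R$. These two pieces therefore contribute $O(e^{-cR^2})$, uniformly in $\mu\in\M_k$.

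On the first piece, $|D_\lambda|^{-1/2}\le N^C$ and
\begin{equation}\label{eq:Hsmall}
|H(s)|\le N^C\Big(\frac{e|s|}{2N}\Big)^Ne^{C|s|^2/N}\le1 .
\end{equation}
There $D_\mu^{-1/2}=D_\lambda^{-1/2}(1+H/2+O(|H|^2))$. Since $\Re s^2=|s|^2-2$ and $r^{2N}e^{-xr^2/4}\le(CN)^N$, the quadratic term contributes $O((C/N)^N)$. This proves the following formula.

\begin{corollary}\label{cor:lin}
Uniformly in $\mu\in\M_k$ and for $x$ in compact subsets of $(0,\infty)$,
\[
F_\lambda(x)-F_\mu(x)=\frac1\pi\Im\int_i^{R+i}e^{-xs^2/2}D_\lambda(s)^{-1/2}H(s)\frac{{\rm d}s}{s}+O\big((C/N)^N\big).
\]
\end{corollary}

\section{Constructing extremal competitors}\label{sec:lower}

Only finitely many entries of $\lambda$ are repeated. So $D_\lambda=PD_*$, where $D_*$ is the product over the distinct entries and $P$ is a polynomial. By Lemma \ref{lem:det}, there is a positive integer $m$ such that $|D_*(s)|\ge c(1+|s|)^{-m}e^{|\Im s|}$ outside the open discs of radius $d$ around the points $\pm s_j$.

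Fix an integer $l\ge0$, on which the constants may depend. Put $q=m+2l$, $u_N=\sqrt{N/x}$ and
\begin{equation}\label{eq:S}
S(s)=\eta\Big(\frac{s^2-u_N^2}{N}\Big)^l\,s^{-q}J_{N+q}(s).
\end{equation}
This is an even entire function, real on $\R$, with a zero of order $N$ at the origin. For $l=0$ it does not depend on $x$. For integers $\nu\ge0$, we have by \cite[\S10.14]{DLMF}
\begin{equation}\label{eq:J}
|J_\nu(s)|\le e^{|\Im s|},\qquad J_\nu(s)=\frac{(s/2)^\nu}{\nu!}\,\Theta_\nu(s)\quad\text{with }|\Theta_\nu(s)|\le e^{|\Im s|}.
\end{equation}
The power series of $J_\nu$ also shows that $\Theta_\nu(s)\to e^{-v/4}$ when $\nu\to\infty$ and $s^2/\nu\to v$.

By \eqref{eq:J}, we can choose $\eta>0$ independently of $N$ such that $|S|\le|D_*|/2$ outside the discs. By Rouch\'e's theorem, $D_*+S$ has exactly one zero in each disc, and it has no other zeros. Each of these zeros is real, since its conjugate is a zero in the same disc. As a function of $s^2$, $P(D_*+S)$ has order at most $1/2$, has only positive zeros, and equals $1$ at the origin. By Hadamard's theorem it equals $D_\mu$ for some $\mu\in\Lambda$. Near the origin, $\log D_\mu(s)=-\sum_rp_r(\mu)s^{2r}/r$ and $D_\mu/D_\lambda=1+O(s^{2k+2})$. This yields the required examples.

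\begin{theorem}\label{thm:ex}
For each $l\ge0$ there is an $\eta>0$ such that, for every large $k$, we have $D_\lambda+PS=D_\mu$ for some $\mu\in\M_k$. For this competitor, $H=-\log(1+S/D_*)$ and $|S/D_*|\le1/2$ on $\Im s\ge1$.
\end{theorem}

We now prove Theorem \ref{thm:main}. In each part, the upper bound comes from Theorem \ref{thm:H} and the lower bound from Theorem \ref{thm:ex}.

\paragraph{Part a).}
Put
\[
\varepsilon_N(x)=\Big(\frac e{2N}\Big)^Nu_N^Ne^{-N/2}=\Big(\frac{e}{4xN}\Big)^{N/2}=k^{O(1)}\Big(\frac e{8xk}\Big)^k .
\]
We have $\max_{r>0}r^Ne^{-(x/2-C/N)r^2}\le Cu_N^Ne^{-N/2}$. Hence Corollary \ref{cor:lin} and \eqref{eq:Hsmall} give $\delta_k(x)\le N^C\varepsilon_N(x)$.

For the lower bound we must exclude cancellation in the integral, and this is the purpose of the parameter $l$. For the competitor of Theorem \ref{thm:ex}, $H=-S/D_*+O(|H|^2)$. The quadratic term is estimated as before, so
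\begin{equation}\label{eq:I}
F_\mu(x)-F_\lambda(x)=\frac1\pi\Im\int_i^{R+i}e^{-xs^2/2}G(s)S(s)\dd s+O\big((C/N)^N\big),\qquad G=\frac1{sD_\lambda^{1/2}D_*}.
\end{equation}
By Lemma \ref{lem:det}, $|G(u_N+i)|=N^{O(1)}$. Also, $(G'/G)(u+i)$ is bounded for $u\ge0$ and equals $-\frac32\cot(u+i-c_0)+o(1)$ as $u\to\infty$.

Suppose that the lower bound fails. Then there are a sequence of values of $k$ and points $x=x_k\to x_0\in(0,\infty)$ along which $\delta_k(x)/\varepsilon_N(x)$ tends to zero faster than any power of $N$. Passing to a subsequence, we may assume that $u_N-c_0\to\tau$ modulo $\pi$ and that $G(u_N+i)/|G(u_N+i)|$ converges. Write $s=u_N+\zeta$ with $\zeta\in\R+i$. Integrating the logarithmic derivative gives
\[
\frac{G(u_N+\zeta)}{|G(u_N+i)|}\longrightarrow G_0(\zeta)=A_0\,e^{3i\zeta/2}\big(1-e^{2i(\zeta+\tau)}\big)^{-3/2}
\]
for some $A_0\ne0$. On the path of integration, the left side is bounded by $e^{C|\zeta|}$. Furthermore,
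\[
\frac{s^2-u_N^2}{2u_N}\to\zeta,\qquad \Theta_{N+q}(s)\to e^{-1/(4x_0)},\qquad \Big(\frac s{u_N}\Big)^Ne^{-x(s^2-u_N^2)/2}\to e^{-x_0\zeta^2}.
\]
The function $N\log r-xr^2/2$ is maximal at $u_N$ and has second derivative at most $-x$. So the last of the three expressions is bounded in modulus by $Ce^{-x(|s|-u_N)^2/2}$. By dominated convergence and Stirling's formula, the integral in \eqref{eq:I} equals
\[
b_N\big(I_l+o(1)\big),\qquad I_l=\int_{\R+i}\zeta^le^{-x_0\zeta^2}G_0(\zeta)\dd\zeta,
\]
where $b_N$ is positive and $b_N=N^{O(1)}\varepsilon_N(x)$. The subsequence and $G_0$ do not depend on $l$, so our supposition forces $\Im I_l=0$ for all $l\ge0$.

Expanding $e^{2x_0t\zeta}$ in powers of $t$, we conclude that $\int_{\R+i}e^{-x_0(\zeta-t)^2}G_0(\zeta)\dd\zeta$ is real for all real $t$. By the binomial series for $G_0$, however, this integral is an absolutely convergent series $\sum_{r\ge0}\beta_re^{i(2r+3/2)t}$ with $\beta_0\ne0$. It contains the frequency $3/2$ but not $-3/2$, so it is not real for all $t$. This contradiction proves a).

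\paragraph{Part b).}
For $s=re^{i\pi/4}$, the value $D_\mu(s)^{-1/2}$ is the characteristic function of $Q_\mu$ at $r^2/2$. By Fourier inversion,
\begin{equation}\label{eq:GP}
\sup_x|F_\mu(x)-F_\lambda(x)|\le\frac2\pi\int_0^\infty\big|D_\mu(s)^{-1/2}-D_\lambda(s)^{-1/2}\big|\frac{{\rm d}r}{r}.
\end{equation}
On this ray, write $M_N(s)e^{-\Im s}=e^{Nh(v)}$ with $v=r/N$. The function $h$ does not depend on $N$. Since $s(N\log\omega+W)'=W$, we have
\[
vh'(v)=\Re\sqrt{1-iv^2}-v/\sqrt2>0 .
\]
As $h(v)\to0$ for $v\to\infty$, the function $h$ is negative and increasing.

The derivative of $h(v)-v/(2\sqrt2)$ has the sign of $(1+\sqrt{1+v^4})/2-9v^2/8$. So this function has a unique maximum, at $v_0=\sqrt{72/65}$. At $s_0=Nv_0e^{i\pi/4}$ we have $W=N(9-4i)/\sqrt{65}$ and $\Re W=\frac32\Im s_0$. Therefore
\begin{equation}\label{eq:max}
\max_{r>0}M_N(s)e^{-\frac32\Im s}=|\omega(s_0)|^N=\Big(\frac{72}{(9+\sqrt{65})^2+16}\Big)^{N/2}=\rho^{N/2}.
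\end{equation}

We split the integral in \eqref{eq:GP} at $r=1$ and $r=3N$. By Theorem \ref{thm:H} and \eqref{eq:small}, the part $r\le1$ is $O((C/N)^N)$. For $1\le r\le3N$ we have $|H|\le N^Ce^{Nh(3)}\le1$. The difference of the characteristic functions is then at most $|H||D_\lambda|^{-1/2}\le N^C\rho^{N/2}$, by Lemma \ref{lem:det} and \eqref{eq:max}.

At $r=3N$, both characteristic functions are at most $N^Ce^{-3N/(2\sqrt2)}\le N^C\rho^{N/2}$ in modulus. For $r\ge3N$, the derivative of $\log|D_\mu|=\frac12\sum_j\log(1+\mu_j^2r^4)$ with respect to $\log r$ is at least $1$, because $\mu_1\ge p_2/p_1$. Both moduli are thus at most $N^C\rho^{N/2}(3N/r)^{1/2}$. This proves the upper bound.

For the lower bound, take the competitor with $l=0$. Debye's formula \cite[\S10.41]{DLMF} gives $|J_\nu(s)|=(1+o(1))M_\nu(s)/\sqrt{2\pi|\nu^2-s^2|^{1/2}}$ as $\nu\to\infty$, uniformly on our ray. Hence $|S(s_0)|=N^{O(1)}M_N(s_0)$. By Lemma \ref{lem:det} and \eqref{eq:max}, the characteristic functions differ at $t=|s_0|^2/2\le N^2$ by at least
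\[
c\,|S(s_0)|\,|D_*(s_0)|^{-1}|D_\lambda(s_0)|^{-1/2}\ge N^{-C}\rho^{N/2}.
\]
On the other hand, $\E\exp(Q_\mu/(4p_1))\le\sqrt2$ for every competitor. Integration by parts therefore bounds the same difference by
\[
t\int_0^\infty|F_\mu-F_\lambda|\dd x\le N^4\sup_x|F_\mu(x)-F_\lambda(x)|+Ce^{-cN^2}.
\]
This proves b).

\paragraph{Part c).}
Since $\mu_1^k\le p_k\le p_1\mu_1^{k-1}$, we have $\mu_1\to\lambda_1$ uniformly over $\M_k$. For fixed $r\le k$ we also have $\mu_2^r\le p_r-\mu_1^r$. Letting first $k$ and then $r$ tend to infinity gives $\limsup_k\sup_{\M_k}\mu_2\le\lambda_2<\lambda_1$. Hence, for large $k$,
\[
\xi(y)=\mathbf 1\{\lambda_1>y\}-\mathbf 1\{\mu_1>y\}\quad\text{on } I=[\lambda_1-1/N,\lambda_1+1/N].
\]
Let $\chi(y)=(1-N^2(y-\lambda_1)^2)^b$, where $b$ is a fixed integer exceeding the exponent in Theorem \ref{thm:H}. On the circle with diameter $I$ we have $|\chi(\zeta)|=(2N|\Im\zeta|)^b$. For nonreal $\zeta$ on this circle, write $\zeta=s^{-2}$ with $\Im s>0$. Then $\Im s\ge c|\Im\zeta|$ and $|s|=s_1+O(1/N)$. Cauchy's formula, \eqref{eq:xi}, Theorem \ref{thm:H} and \eqref{eq:small} give
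\[
c\min\big(|\mu_1-\lambda_1|,1/N\big)\le\Big|\int_I\chi\xi\dd y\Big|=\frac1{2\pi}\Big|\oint\chi(\zeta)H(s)\dd\zeta\Big|\le N^C\Big(\frac{es_1}{2N}\Big)^N .
\]
Since $(es_1/(2N))^N=k^{O(1)}(e^2/(16\lambda_1k^2))^k$, this is the upper bound.

For the competitor with $l=0$, put $\tilde s=\mu_1^{-1/2}$. The upper bound gives $\tilde s=s_1+O(1/N)$. As $P(s_1)\ne0$, it follows that $D_*(\tilde s)=-S(\tilde s)$. Therefore
\[
C|\tilde s-s_1|\ge|D_*(\tilde s)|=|S(\tilde s)|=N^{O(1)}\Big(\frac{es_1}{2N}\Big)^N,
\]
which completes the proof of Theorem \ref{thm:main}.

\paragraph{Critical values.}
We return to the eigenvalues of $K_Z$ and deduce Corollary \ref{cor:main}. The event $\sum_{j\ge2}\lambda_jY_j^2\le q_\alpha/2$ has positive probability, so $Q_\lambda$ has a density that is bounded away from zero near $q_\alpha$. If $|x-q_\alpha|>1/k$, the critical value $x$ thus has error at least $c/k$ at $\mu=\lambda$. If $|x-q_\alpha|\le1/k$, its largest error is at least $\delta_k(x)/2$, and this is of the stated order by a).

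Conversely, let $x$ be the $(1-\alpha)$-quantile of a competitor. Then $|x-q_\alpha|\le1/k$ by b), and the error of $x$ is at most $2\delta_k(x)$ throughout $\M_k$. Another application of a) proves the corollary.

\section{An application to weighted tests of uniformity}\label{sec:appl}

One might suspect that the lower bounds rely on laws unrelated to the testing problem. To show that they do not, insert a continuous weight $w:[0,1]\to(0,\infty)$ into the integral \eqref{eq:Tn}. The resulting test rests on the same characterisation and has the limit null law of $\int_0^1Z^2w\dd t$. With $\lambda$ the spectrum of $K_Z$, let $\M_k^*$ consist of the competitors that arise in this way.

Let $\mu$ be one of the competitors of Theorem \ref{thm:ex}. The map from $k$ distinct positive numbers to their first $k$ power sums has a nonsingular Jacobian, of Vandermonde type. So we can delete a remote tail of $\mu$, separate any repeated entries slightly, and restore the power sums by adjusting $k$ simple entries. Thus $\mu$ is an $\ell^1$-limit of competitors that have finitely many positive entries, all distinct. Fix such a competitor $\theta^0$, with $J\ge k$ positive entries.

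For $\theta\in\R^J$ near $\theta^0$, take the Jacobi matrix of the uniform distribution on $\{1/\theta_1,\ldots,1/\theta_J\}$, with the off-diagonal entries chosen negative. It has eigenvalues $1/\theta_j$ and depends continuously on $\theta$. Factor it as $L^\top L$, where $L$ is lower bidiagonal with positive diagonal and negative subdiagonal. The vector $V=L^{-1}(Y_1,\ldots,Y_J)^\top$ satisfies a recursion $V_j=\alpha_jV_{j-1}+\beta_jY_j$ with positive coefficients, and $|V|^2$ has the law of $Q_\theta$. After rescaling, the $V_j$ have independent increments. Hence $Q_\theta$ has the law of $\sum_jm_j\mathbb B(\tau_j)^2$, where $\mathbb B$ is a Brownian motion and where $m_j>0$ and $0<\tau_1<\cdots<\tau_J$ depend continuously on $\theta$.

Now $\epsilon^{-1}K_Z(1-\epsilon s,1-\epsilon t)\to\min(s,t)$ locally uniformly as $\epsilon\to0$. Consider the weights
\[
w_{\epsilon,\theta}(t)=\epsilon+\epsilon^{-3}\sum_jm_j\big(1-\epsilon^{-2}|t-1+\epsilon\tau_j|\big)_+ .
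\]
The cumulants of $\int Z^2w_{\epsilon,\theta}\dd t$ are weighted cyclic integrals of $K_Z$. The constant term of the weight is negligible in them, since $K_Z(s,t)^2\le K_Z(s,s)K_Z(t,t)$. So each cumulant converges to that of $Q_\theta$, uniformly for $\theta$ near $\theta^0$.

Let $\kappa^0$ be the vector of the first $k$ cumulants of $T_\infty$. On a small closed ball around $\kappa^0$, choose a continuous right inverse $\theta(\cdot)$ of the cumulant map, with $\theta(\kappa^0)=\theta^0$. Let $\Phi_\epsilon(\kappa)$ be the vector of the first $k$ cumulants belonging to $w_{\epsilon,\theta(\kappa)}$. Then $\Phi_\epsilon$ tends uniformly to the identity. By Brouwer's theorem, $\kappa\mapsto\kappa-\Phi_\epsilon(\kappa)+\kappa^0$ has a fixed point for small $\epsilon$, and these fixed points tend to $\kappa^0$.

The corresponding weights give members of $\M_k^*$, all of whose cumulants converge to those of $Q_{\theta^0}$. By the method of moments, their distribution functions converge uniformly. Their largest eigenvalues also converge, because $\mu_1^r\le p_r\le p_1\mu_1^{r-1}$ for every $r$. Since $\lambda\in\M_k^*\subset\M_k$, we have proved the following.

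\begin{theorem}
For the eigenvalues of $K_Z$, Theorem \ref{thm:main} and Corollary \ref{cor:main} remain true with $\M_k^*$ in place of $\M_k$.
\end{theorem}

\begin{example}
\begin{enumerate}
\item[a)] At level $5\%$, the rate in Theorem \ref{thm:main} a) is $(\beta/k)^k$ with $\beta=ea^2/(8q_{0.05})$. The tabulated critical values give the following approximate constants.
\begin{center}
\begin{tabular}{lccc}
\hline
Test & $a$ & $q_{0.05}$ & $\beta$\\
\hline
$T_n$ & $1/2$ & $0.462$ & $0.18$\\
Cram\'er--von Mises & $1$ & $0.461$ & $0.74$\\
Anderson--Darling & $\pi$ & $2.492$ & $1.35$\\
\hline
\end{tabular}
\end{center}
In this sense, $T_n$ is the best suited of the three tests to calibration by cumulants.

\item[b)] The cumulants in \cite{ELV} give $p_3=502883/324324000$ and $p_4=200311667/1116485370000$. Every $\mu\in\M_4$ has $\mu_1\ge p_4/p_3>0.1157$, and hence $\sum_{j\ge2}\mu_j^2<7.1\cdot10^{-5}$. It follows that $p_4-(7.1\cdot10^{-5})^2\le\mu_1^4\le p_4$. In particular,
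\[
0.115733<\lambda_1<0.115735 .
\]

\item[c)] It matters that the fit is taken from $\M_k$. For the Cram\'er--von Mises law and even $k$, consider the sum of $k/2$ independent gamma variables that matches $k$ cumulants, as in \cite{Clark}. It replaces
\[
\frac{\rm d}{{\rm d}z}\log D_\lambda(i\sqrt z)=\frac{1/2}{3+z/(5+z/(7+\cdots))}
\]
by its $k$th convergent, which is the Pad\'e approximant of the required type. For bounded $z>0$, the denominator of this convergent is of order $3\cdot5\cdots(2k+1)=k^{O(1)}(2k/e)^k$, and the error has constant sign. At a fixed $z>0$, the error in the logarithm of the Laplace transform is therefore $k^{O(1)}(e^2z/(4k^2))^k$. By Theorem \ref{thm:H} and \eqref{eq:small}, the same error is at most $k^C(e^2z/(16k^2))^k$ for every competitor. Up to polynomial factors, this is smaller by a factor of $4^k$.
\end{enumerate}
\end{example}

\section{Conclusion and Outlook}\label{sec:concl}

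We have determined, up to polynomial factors, how much the first $k$ cumulants reveal about the limit null law of $T_n$ among Gaussian quadratic forms with nonnegative weights. At a fixed level the uncertainty decays factorially, whereas uniformly over all levels it decays only geometrically. The lower bounds concern methods that use nothing but the cumulants. They do not restrict methods that use the kernel in other ways, such as solving \eqref{eq:bvp}. The rates are asymptotic in $k$ and give no numerical error bound for the Pearson curve at $k=4$.

Several questions remain open. We have not determined the exact powers of $k$. Section \ref{sec:appl} shows that competitors with finitely many terms exist, and a stable algorithm for computing one from the cumulants would be useful. Condition \eqref{eq:A} excludes the Watson statistic, whose eigenvalues are all double, and we have not verified it for the composite tests for the normal and Pareto families in \cite{ELV}. Finally, it would be of interest to find the function that replaces $J_N$ when the eigenvalues decay at a rate other than $j^{-2}$.

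\end{document}
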